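# How Many Rewards Fit a Well-Conditioned Preference Dataset? Sharp Radii for Offline and Online RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Chen, An and Zhang bound the error of nonlinear reward learning through the smallest eigenvalue $\alpha$ of a gradient Gram matrix. Their proof leaves two possibilities, a small error or a very large one, and excludes the second by taking the parameter radius $B$ small. We ask how many well-conditioned parameters can explain the same data when $B$ is larger. The answer is governed by $\rho=Bb_2/\sqrt\alpha$, where $b_2$ bounds the Hessian of the reward. In dimension $d$, the worst-case number is one for $\rho<1/2$, of order $\min\{d,(1-\rho)^{-1}\}$ for $1/2\le\rho\le1$, and exponential in $d$ for each fixed $\rho>1$. Consequently, offline learning can be guaranteed exactly when $\rho<1/2$, and learning with polynomially many online comparisons can be guaranteed exactly when $\rho\le1$. The proof rests on a dimension-free packing inequality for the well-conditioned solutions of smooth equations. We also give a randomized Gauss–Newton method that finds the candidate parameters in polynomial time for all $\rho\le1$.

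## 1 Introduction

In reinforcement learning from human feedback (RLHF), a reward model is fitted to pairwise comparisons and then used to train a policy. For a linear model, a well-conditioned Gram matrix ensures that the comparisons determine the parameter. For a nonlinear model this is true only locally. Two distant parameters can both be well conditioned, agree on every comparison in the dataset, and recommend different policies. We call well-conditioned parameters that agree on the dataset *aliases*.

Aliases are implicit in *A Tighter Bound for Reward Learning in Reinforcement Learning from Human Feedback* (Chen et al.). That paper derives a quadratic inequality for the estimation error and restricts $B$ in order to discard the larger branch of its solution set. The restriction forces $\rho<1/(8\sqrt d)$, as we show in Section 5.3. We study what lies on the discarded branch: how many aliases there can be, whether they can be found, and what it costs to tell them apart. Our contributions are as follows.

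(1) We determine the largest possible number of aliases, up to universal constants for $\rho\le1$, and show that it is exponential beyond (Theorems 1 and 2).

(2) We prove a $\sqrt{d/n}$ error bound for a single estimate on the full range $\rho<1/2$. For $\rho\le1$, the same rate holds for one member of a list whose length is of optimal order (Theorem 3).

(3) We show that online comparisons exactly double the admissible radius. For $1/2\le\rho\le1$ we determine their worst-case number up to a logarithm, and we give a polynomial-time algorithm (Theorems 4 and 5).

| Range | Number of aliases | Online labels needed after a large offline sample |
|---|---|---|
| $\rho<1/2$ (Chen et al. need $\rho<1/(8\sqrt d)$) | $1$ | $0$ |
| $1/2\le\rho<1$ | $\Theta(K)$ | $\widetilde\Theta(K/\varepsilon^2)$ |
| $\rho=1$ | $\Theta(d)$ | $\widetilde\Theta(d/\varepsilon^2)$ |
| fixed $\rho>1$ | $e^{\Theta(d)}$ | at least $e^{\Omega(d)}/\varepsilon^2$ |

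Table 1: Worst-case behavior for bounded rewards and a small target policy gap $\varepsilon$, with $K=\min\{d,(1-\rho)^{-1}\}$.

## 2 Related Work

**Reward learning from comparisons.** Shah et al. (2016), Zhu et al. (2023) and Li & Xu (2026) give estimation bounds for models that are linear in the parameter, where aliases cannot occur. Zhu et al. also give a nonlinear bound, which does not vanish with the sample size. Chen et al. obtain a vanishing bound on a small ball. The eigenvalue-constrained estimator that we use is their proposal.

**General function classes.** Other guarantees use global quantities, such as concentrability (Zhan et al., 2023), eluder dimension (Wang et al., 2023) or connectivity (Pukdee et al., 2026). For smooth classes, Yin et al. (2023) assume a global separation condition in addition to an eigenvalue bound, which excludes aliases outright. We determine what the eigenvalue bound gives without such an assumption. Hiding a bump in one of exponentially many places is a standard source of lower bounds; see, for example, Dong et al. (2021). Our construction makes this possible at every $\rho>1$ while keeping all the alternatives well conditioned.

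**Nonlinear equations.** In our notation, the classical uniqueness radius of a regular solution is $\sqrt\alpha/b_2$, and the classical convergence radius of Newton's method is a third of that. See Wang (2000), and Ferreira et al. (2011) for Gauss–Newton. Combining the uniqueness radius with the bound of Rankin (1955) gives a dimension-free count for $\rho<1/\sqrt2$. We know of no earlier subexponential count beyond that value.

**List decoding.** Returning a short list and selecting from it with a little extra data is an idea from coding theory and from robust learning (Charikar et al., 2017). We also borrow from Karger & Stein (1996) the idea of counting solutions by showing that a random algorithm finds each of them with substantial probability.

## 3 Preliminaries

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, $\|x\|_\Sigma^2=x^{\mathrm T}\Sigma x$, and $a_+=\max\{a,0\}$. The uniform average over an index $i$ is $\mathbb E_i$. The letters $C,c$ denote positive universal constants that may change from line to line.

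### 3.1 Markov Decision Processes

A policy $\pi$ in a finite-horizon decision process induces a distribution over trajectories $\tau$. Its value under a trajectory reward $r$ is $J_r(\pi)=\mathbb E_{\tau\sim\pi}r(\tau)$. For the true reward $r^*$ and its optimal policy $\pi^*$, the gap of $\hat\pi$ is $G(\pi^*,\hat\pi)=J_{r^*}(\pi^*)-J_{r^*}(\hat\pi)$. As in Chen et al., we assume that an optimal policy for a given reward is available.

### 3.2 Human Feedback Model

The true reward is $r^*=r_{\theta^*}$, a member of a known parametric class. Put $\eta_\theta(\tau,\tau')=r_\theta(\tau)-r_\theta(\tau')$ and $\mu(x)=1/(1+e^{-x})$. A query $(\tau,\tau')$ returns an independent label in $[0,1]$ with mean $\mu(\eta_{\theta^*}(\tau,\tau'))$.

The offline dataset consists of $n$ pairs, which we treat as fixed, and their labels $p_1,\dots,p_n$. We write $\eta^i_\theta$ for the reward difference on pair $i$. An online learner may query further pairs adaptively.

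## 4 Problem Formulation

Let $\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le B\}$, and define

$$\Sigma(\theta)=\mathbb E_i\,\nabla\eta^i_\theta(\nabla\eta^i_\theta)^{\mathrm T},\qquad \Theta_\alpha=\{\theta\in\Theta:\Sigma(\theta)\succeq\alpha I\},\qquad D(\theta,\theta')^2=\mathbb E_i(\eta^i_\theta-\eta^i_{\theta'})^2 .$$

**Assumption 1.** *Each $r_\theta(\tau)$ is twice continuously differentiable in $\theta$. On $\Theta$ we have $|r_\theta(\tau)|\le b_0$, $\|\nabla r_\theta(\tau)\|\le b_1$ and $\|\nabla^2r_\theta(\tau)\|\le b_2$, for positive constants $b_0,b_1,b_2$.*

**Assumption 2.** *$\theta^*\in\Theta_\alpha$ for a known $\alpha>0$.*

Both assumptions are in force throughout. We do not need the third-derivative bound of Chen et al. Set

$$\zeta=\mu'(2b_0),\qquad s=\frac{\sqrt\alpha}{b_2},\qquad \rho=\frac Bs,\qquad K=\min\Big\{d,\frac1{1-\rho}\Big\}\quad(\rho\le1),$$

with $K=d$ at $\rho=1$.

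An *alias set* is a subset of $\Theta_\alpha$ on which $D$ vanishes. Let $N(d,\rho)$ be the largest size of an alias set, over all reward classes and datasets with dimension $d$ and ratio $\rho$. Our problem is to determine $N(d,\rho)$ and its consequences for learning.

Since $\|\nabla^2\eta^i_\theta\|\le2b_2$, Taylor's theorem gives $\|\theta'-\theta\|_{\Sigma(\theta)}\le D(\theta,\theta')+b_2\|\theta'-\theta\|^2$. Therefore

$$\Big(1-\frac{\|\theta'-\theta\|}{s}\Big)\|\theta'-\theta\|_{\Sigma(\theta)}\le D(\theta,\theta')\qquad(\theta\in\Theta_\alpha,\ \theta'\in\Theta).\tag{1}$$

In particular, distinct aliases are at least $s$ apart. This is the classical uniqueness radius.

## 5 Sharp Radii for RLHF with General Function Approximation

### 5.1 The Number of Aliases

For $\rho\ge1/2$ define

$$N_0=\begin{cases}\max\{2,\lceil K/4\rceil\},&1/2\le\rho\le1,\\[2pt] \max\Big\{2,\Big\lfloor\exp\Big(\frac d5\big(\frac{\rho-1}{\rho+1}\big)^2\Big)\Big\rfloor\Big\},&\rho>1.\end{cases}$$

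**Theorem 1.** *For every $d\ge1$:*

1. *If $\rho<1/2$, then $N(d,\rho)=1$.*
2. *If $1/2\le\rho\le1$, then $N_0\le N(d,\rho)\le CK$.*
3. *If $\rho>1$, then $N_0\le N(d,\rho)\le(2\rho+1)^d$.*

The main work is the upper bound in part 2. It follows from an inequality that also tolerates approximate agreement on the data.

**Theorem 2 (Packing inequality).** *Let $\rho\le1$ and $\nu\ge0$. Let $S\subset\Theta_\alpha$ have pairwise distances greater than $s/2$. Suppose that some $\theta_0\in\Theta$ satisfies $D(\theta,\theta_0)\le\nu\alpha/b_2$ for all $\theta\in S$. Then, for every $x\in\mathbb R^d$,*

$$\sum_{\theta\in S}\Big(1-\frac{\|\theta-x\|^2}{s^2}\Big)_+\le C\,(1+\nu|S|).\tag{2}$$

*In particular, $|S|\le CK$ whenever $\nu\le c/K$.*

We sketch the proof. Expand the rewards around a maximizer of the left side of (2). If there are many aliases nearby, their Taylor remainders must be almost as large as the Hessian bound permits. A function whose remainder is nearly maximal in one direction and nearly minimal in another forces those directions to be nearly orthogonal or obtuse. Quantitatively, the first absolute moment of the inner products between aliases is at most a constant times their second moment. A sufficiently large group of aliases must then lie in a ball of radius $(1-c)s$. A random search finds each member of that group with constant probability, so the group has bounded size. Appendices C.1 and C.2 contain the proofs.

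### 5.2 Bounds for Reward Learning and the Performance Gap

Let $\hat\theta$ minimize the negative log-likelihood

$$L(\theta)=\mathbb E_i\big[\log(1+e^{\eta^i_\theta})-p_i\eta^i_\theta\big]$$

over $\Theta_\alpha$. For $\delta\in(0,1/2)$ and a sufficiently large universal $C_0$, put

$$\gamma_n=\frac{C_0}{\zeta}\sqrt{\frac{d+\log(2/\delta)}n}.$$

The algorithms named below are given in Section 6.

**Theorem 3.** *Let $\rho\le1$. With probability at least $1-\delta$, both of the following hold.*

1. *If $\rho<1/2$, then $\|\hat\theta-\theta^*\|_{\Sigma(\hat\theta)}\le\gamma_n/(1-2\rho)$.*
2. *The list $\mathcal L$ of Algorithm 1 contains a $\theta$ with $\|\theta-\theta^*\|_{\Sigma(\theta)}\le4\gamma_n$.*

*Moreover, $|\mathcal L|\le CK$ whenever $\gamma_n\le c\alpha/(b_2K)$.*

Thus a confidence ellipsoid is replaced by a union of $O(K)$ ellipsoids, all determined by the data. In part 1, the optimal policy for $r_{\hat\theta}$ has gap at most $2b_1\|\hat\theta-\theta^*\|\le 2b_1\gamma_n/((1-2\rho)\sqrt\alpha)$. For larger $\rho$, online labels select the right ellipsoid.

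**Theorem 4.** *Let $\rho\le1$ and $\varepsilon\in(0,1)$.*

1. *Suppose $\gamma_n\le c\min\{\alpha/(b_2K),\ \varepsilon\sqrt\alpha/b_1\}$. Then Algorithms 1 and 2 achieve $G(\pi^*,\hat\pi)\le\varepsilon$ with probability at least $1-2\delta$. They use at most $CK\log(2K/\delta)/(\zeta\varepsilon)^2$ online labels.*
2. *With no condition on $\gamma_n$, Algorithms 2 and 3 yield a learner that achieves $G(\pi^*,\hat\pi)\le\varepsilon$ with probability at least $1-3\delta$. Its cost is polynomial in $n,d,1/\varepsilon,1/\zeta,\log(1/\delta)$, and in $b_1,b_2,\alpha$ and their reciprocals.*

Here cost counts labels, evaluations of rewards and gradients, matrix operations, and searches for a pair on which two given parameters disagree. For a finite pool of trajectories, such a search is an enumeration.

**Theorem 5.** *Let $\rho\ge1/2$, $\lambda=(1+2\rho)^{-2}d^{-1/2}$ and $0<\varepsilon\le c\lambda$. There is a one-step problem with $C^\infty$ rewards, binary labels, fewer than $2d$ offline pairs, and*

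$$B=\rho,\qquad b_0=b_1=1,\qquad b_2=\sqrt\alpha=\lambda,$$

*with the following property. Suppose a learner receives arbitrarily many labels on the offline pairs and at most $n_{\rm on}$ other labels. If it achieves $G(\pi^*,\hat\pi)\le\varepsilon$ with probability at least $3/4$ for every $\theta^*\in\Theta_\alpha$, then*

$$n_{\rm on}\ge \frac{N_0}{18\varepsilon^2}.$$

The proofs are in Appendices C.3–C.5.

### 5.3 Insight into the Thresholds

We first compare ranges. With regularization parameter $\lambda_0\ge0$ and smallest eigenvalue $\alpha$, the nonlinear theorems of Chen et al. require

$$B<\frac{a_1+\sqrt{a_1^2-4a_0a_2}}{4a_2\sqrt{4b_1^2+\lambda_0}},\qquad\text{where}\quad a_0\ge0,\quad a_1\le\frac{\zeta\alpha}{\lambda_0+\alpha},\quad a_2\ge\frac{8\zeta b_1b_2}{(\lambda_0+\alpha)^{3/2}}.$$

Their $\zeta$ is defined on the dataset, and it cancels here. Since $d\alpha\le\operatorname{tr}\Sigma\le4b_1^2$, the condition implies $B<\alpha/(16b_1b_2)$, and hence $\rho<1/(8\sqrt d)$. The sharp offline radius is therefore larger by a factor of at least $4\sqrt d$.

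Next, the threshold $\rho=1$ does not follow from the separation of aliases. For every $\rho>1/\sqrt2$, the ball $\Theta$ contains exponentially many points at mutual distance at least $s$. For fixed $\rho<1$, Theorem 1 says that only boundedly many of them can be aliases at once. The reason is that Assumption 1 holds for each trajectory separately. It controls changes of the Jacobian in Frobenius norm, so conditioning can deteriorate substantially in only a few directions.

## 6 Application of the Alias Bound

### 6.1 Offline RLHF with a List

**Algorithm 1 (Offline list).**

1. Compute $\hat\theta$.
2. Return a maximal subset $\mathcal L$ of $\{\theta\in\Theta_\alpha:D(\theta,\hat\theta)\le\gamma_n\}$ with pairwise distances greater than $s/2$.

This procedure defines an estimator. We make no claim about its running time.

### 6.2 Online Elimination

The online method of Chen et al. chooses pairs that raise the smallest eigenvalue at the current estimate. Appendix A.2 shows that this rule can fail forever at $\rho=1/2$. We instead use the familiar device of querying where candidates disagree.

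**Algorithm 2 (Elimination).** The input is a list $\mathcal L$.

1. While two surviving parameters differ by more than $\varepsilon/2$ in $\eta_\theta(\tau,\tau')$ for some pair $(\tau,\tau')$:
   - estimate $\eta_{\theta^*}(\tau,\tau')$ within $\varepsilon/8$, with failure probability $\delta/|\mathcal L|$;
   - discard every survivor whose prediction is more than $\varepsilon/4$ from the estimate.
2. Return an optimal policy for any survivor, or an arbitrary policy if none remains.

### 6.3 Finding the Candidates in Polynomial Time

Rescale the problem by setting

$$f_i(\theta)=\frac{b_2}{\alpha}\,\eta^i_{s\theta},\qquad F=n^{-1/2}(f_1,\dots,f_n)^{\mathrm T}.$$

In these *normalized units*, $\Theta$ has radius $\rho$ and $\|\nabla^2f_i\|\le2$. The set $\Theta_\alpha$ consists of the *regular* points, those at which every singular value of the Jacobian $F'$ is at least one. In particular, $n\ge d$.

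At a point $z$, take a thin singular value decomposition $A=F'(z)=U\operatorname{diag}(a_k)V^{\mathrm T}$ and define

$$E=V\operatorname{diag}\big((1-a_k)_+\big)V^{\mathrm T},\qquad P=V\operatorname{diag}\big(1/\max\{a_k,1\}\big)U^{\mathrm T}.$$

Then

$$PA=I-E,\qquad\|P\|\le1.\tag{3}$$

The matrix $E$ records the directions in which $z$ is poorly conditioned. Let $\Pi$ be the projection onto $\Theta$, and let $c_0=10^{-5}$.

**Algorithm 3 (Perturbed Gauss–Newton).** The inputs are $y\in\mathbb R^n$, $z\in\Theta$, $X\in(0,15/16]$ and a tolerance $\nu$.

1. While $X<15/16$:
   - compute $E$ and $P$ at $z$, and draw $\xi\sim\mathcal N(0,I_d)$;
   - choose $v$ uniformly from the three vectors $0$, $P(y-F(z))$ and $E\xi$;
   - if $v\ne0$, set $z\leftarrow\Pi(z+c_0\sqrt X\,v/\|v\|)$;
   - set $X\leftarrow\min\{(1+c_0^2)X,\,15/16\}$.
2. Repeat $z\leftarrow\Pi\big(z+F'(z)^\dagger(y-F(z))\big)$ for $\lceil\log_2(1/\nu)\rceil$ steps, and return $z$.

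Lemma 3 shows that one run finds any prescribed regular solution within distance $\sqrt{1-X}$ of the start with probability at least $cX^C$. Independent runs therefore produce a suitable list. The exponent supplied by our proof is very large, so this is a statement about complexity and not about practical speed.

## 7 Conclusion

A well-conditioned preference dataset determines the reward parameter when $B<\sqrt\alpha/(2b_2)$. Up to twice that radius it determines a short list, which can be computed and resolved online at polynomial cost. At any larger fixed multiple, exponentially many comparisons can be necessary. Two questions remain open.

1) What is the best constant in (2), and can the exponent of Algorithm 3 be made small?

2) For $\rho>1$, what is the exact exponential growth rate of $N(d,\rho)$?

## References

- M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC, 2017.
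- G. Chen, X. Chen, B. An, Y. Zhang. A tighter bound for reward learning in reinforcement learning from human feedback. OpenReview, EyMoFzI3Oz.
- K. Dong, J. Yang, T. Ma. Provable model-based nonlinear bandit and reinforcement learning: shelve optimism, embrace virtual curvature. NeurIPS, 2021.
- O. P. Ferreira, M. L. N. Gonçalves, P. R. Oliveira. Local convergence analysis of the Gauss–Newton method under a majorant condition. *J. Complexity* 27, 2011.
- D. Karger, C. Stein. A new approach to the minimum cut problem. *J. ACM* 43, 1996.
- Y. Li, H. Xu. Error bounds for statistical estimators in BTL model with parametric multivariate utility functions. arXiv:2609.26326, 2026.
- R. Pukdee, M.-F. Balcan, P. Ravikumar. What does preference learning recover from pairwise comparison data? arXiv:2602.10286, 2026.
- R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.* 2, 1955.
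- N. Shah et al. Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. *JMLR* 17, 2016.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- X. Wang. Convergence of Newton's method and uniqueness of the solution of equations in Banach space. *IMA J. Numer. Anal.* 20, 2000.
- Y. Wang, Q. Liu, C. Jin. Is RLHF more difficult than standard RL? NeurIPS, 2023.
- J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.* 8, 1973.
- M. Yin, M. Wang, Y.-X. Wang. Offline reinforcement learning with differentiable function approximation is provably efficient. ICLR, 2023.
- W. Zhan, M. Uehara, N. Kallus, J. D. Lee, W. Sun. Provable offline preference-based reinforcement learning. arXiv:2305.14816, 2023.
- B. Zhu, M. Jordan, J. Jiao. Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. ICML, 2023.

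## A Toy Examples

### A.1 A Cube of Aliases

Any smooth functions $f_i$ with $\|\nabla^2f_i\|\le2$ arise in normalized units: compare two trajectories with rewards $f_i/2$ and $-f_i/2$.

Let $(h_{il})$ be an $n\times d$ sign matrix with orthogonal columns and $n<2d$, taken from a Sylvester Hadamard matrix. Fix $x_0\in\mathbb R^d$, write $x=\theta+x_0$, and set

$$f_i(\theta)=\sum_{l=1}^dh_{il}\,x_l(x_l-1).$$

Then $\|\nabla^2f_i\|=2$ and $F'^{\mathrm T}F'=\operatorname{diag}((2x_l-1)^2)$. Every vertex $x\in\{0,1\}^d$ is therefore a regular zero of $F$.

For $x_0=e_1/2$, two vertices lie within distance $1/2$ of $x_0$. For $x_0=(e_1+\dots+e_k)/k$ with $k\le d$, the vertices $e_1,\dots,e_k$ lie at distance $\sqrt{1-1/k}$.

### A.2 Raising the Smallest Eigenvalue Does Not Remove Aliases

Take $d=1$, $B=1/2$, and three actions with

$$r_\theta(\tau^\pm)=\pm\tfrac12(\theta^2-\tfrac14),\qquad r_\theta(\tau')=\theta^3/3.$$

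The offline data compare $\tau^+$ with $\tau^-$, and $\theta^*=\pm1/2$. Then $b_2=\alpha=1$ and $\rho=1/2$.

A positive eigenvalue constraint excludes the estimate $\theta=0$. At every other $\theta\in\Theta$, the pair $(\tau^+,\tau^-)$ has gradient of size $2|\theta|$. Pairs involving $\tau'$ have gradient of size at most $|\theta|+\theta^2<2|\theta|$. The eigenvalue rule therefore queries only $(\tau^+,\tau^-)$, whose binary labels are fair coins under both values of $\theta^*$.

A policy that plays $\tau'$ with probability $p$ has gaps $(1-p)/24$ and $p/24$ in the two cases. In one of them the expected gap is at least $1/48$, however many rounds are run.

## B Auxiliary Lemmas

We use normalized units with $\rho\le1$. Fix $z,\theta\in\Theta$ such that $w=\theta-z$ has norm at most one. Let $A,E,P$ be the matrices at $z$. Define

$$\phi_i(x)=f_i(x)-f_i(z)-\langle\nabla f_i(z),x-z\rangle,$$

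so that $|\phi_i(x)|\le\|x-z\|^2$ on $\Theta$. Choose $\sigma_i\in\{\pm1\}$ with $\sigma_i\phi_i(\theta)=|\phi_i(\theta)|$, and put

$$t_i=1-|\phi_i(\theta)|,\qquad t=\mathbb E_it_i,\qquad u_i(x)=\|x-z\|^2-\sigma_i\phi_i(x),\qquad R=F(\theta)-F(z)-Aw.$$

Since $\|R\|^2=\mathbb E_i\phi_i(\theta)^2$, we have

$$1-\|w\|^2\le t_i\le1,\qquad\|R\|^2\le\|w\|^2(1-t).\tag{4}$$

On $\Theta$, the function $u_i$ is nonnegative and satisfies $0\preceq\nabla^2u_i\preceq4I$. It vanishes at $z$.

The first lemma adapts the standard gradient bound for nonnegative smooth functions to a ball.

**Lemma 1.** *Suppose $\|w\|\ge1/4$, and let $m=z+w/2$. For $p\in\{m,\theta\}$, we have $u_i(p)\le t_i$ and $\|\nabla u_i(p)\|\le384\sqrt{t_i}$.*

*Proof.* Convexity gives $u_i(m)\le u_i(\theta)\le t_i$. It also gives $\langle g,m-p\rangle\le u_i(m)-u_i(p)\le0$ for $g=\nabla u_i(p)$. Assume $g\ne0$.

By the parallelogram law, $\|m\|^2\le\rho^2-1/64$, so $\|m\|\le\rho-1/128$. Hence $q=m-g/(128\|g\|)$ lies in $\Theta$, and $\|q-p\|\le1$. For $\kappa\in[0,1]$,

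$$0\le u_i(p+\kappa(q-p))\le t_i-\kappa\|g\|/128+2\kappa^2.$$

Take $\kappa=\sqrt{t_i}$. If $t_i=0$, divide by $\kappa$ and let $\kappa\to0$. ∎

**Lemma 2.** *If $\theta$ is regular and $\|w\|\ge1/4$, then $\|E\|_F^2\le4\|Ew\|+2\cdot384^2\,t$.*

*Proof.* We have $\nabla f_i(\theta)=\nabla f_i(z)+2\sigma_iw-\sigma_i\nabla u_i(\theta)$. By Lemma 1,

$$F'(\theta)=A+2\bar\sigma w^{\mathrm T}+H,\qquad\|\bar\sigma\|=1,\qquad\|H\|_F^2\le384^2t,$$

where $\bar\sigma=n^{-1/2}(\sigma_i)_i$. Order the singular values of $A$ as $a_1\le\dots\le a_d$, and put $\omega_k=(1-a_k)_+$.

Let $q_1,\dots,q_{d-1}$ be orthonormal right singular vectors of $A$ restricted to $w^\perp$, in increasing order of singular value. Interlacing gives $\|Aq_k\|\le a_{k+1}$. Thus $1\le\|F'(\theta)q_k\|\le a_{k+1}+\|Hq_k\|$, and so $\sum_{k\ge2}\omega_k^2\le\|H\|_F^2$.

Now let $q$ be a unit right singular vector of $A$ for $a_1$. Regularity gives $\omega_1\le2|\langle w,q\rangle|+\|H\|_F$. Multiply by $\omega_1$ and use $\omega_1|\langle w,q\rangle|\le\|Ew\|$ to obtain

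$$\omega_1^2\le2\|Ew\|+\tfrac12\omega_1^2+\tfrac12\|H\|_F^2 .$$

Hence $\omega_1^2\le4\|Ew\|+\|H\|_F^2$. Adding the two bounds proves the lemma. ∎

**Lemma 3.** *Run Algorithm 3 from $(z_0,X_0)$. Let $\theta\in\Theta$ be regular, with*

$$\|\theta-z_0\|^2\le1-X_0,\qquad\|F(\theta)-y\|\le\nu\le X_0/32.$$

*With probability at least $cX_0^C$, step 1 ends within distance $1/4$ of $\theta$. On that event, if $\nu>0$, the output is within $5\nu$ of $\theta$.*

*Proof.* We show that each round of step 1 preserves the invariant $\|\theta-z\|^2\le1-X$ with conditional probability at least $1/36$. If $\|w\|<1/4$, the choice $v=0$ does so.

Suppose $\|w\|\ge1/4$. By (4), $t\ge X$ and $\|R\|\le\|w\|-t/8$. It suffices to obtain

$$\langle w,v/\|v\|\rangle\ge c_0\sqrt X.\tag{5}$$

Indeed, the step then reduces $\|w\|^2$ by at least $c_0^2X$, and projection cannot increase it.

*Case $\|Ew\|\le t/32$.* Take $v=P(y-F(z))$. By (3),

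$$\|w-v\|\le\|Ew\|+\|R\|+\nu\le\|w\|-t/16.$$

Thus $v\ne0$ and $2\langle w,v\rangle\ge\|v\|^2+t/64\ge\|v\|\sqrt t/4$. This gives (5).

*Case $\|Ew\|>t/32$.* Lemma 2 gives $\|E\|_F^2\le3073^2\|Ew\|$. Take $v=E\xi$. The event $\langle w,v\rangle\ge\|Ew\|$ has probability greater than $0.15$. By Markov's inequality, $\|v\|>4\|E\|_F$ has probability at most $1/16$. Hence, with probability at least $1/12$,

$$\Big\langle w,\frac v{\|v\|}\Big\rangle\ge\frac{\|Ew\|}{4\|E\|_F}\ge\frac{\sqrt{t/32}}{4\cdot3073}\ge c_0\sqrt X.$$

There are at most $1+\log(1/X_0)/\log(1+c_0^2)$ rounds, and at the end $1-X=1/16$. This proves the first claim.

If $\|w\|\le1/4$, then $\|F'(z)-F'(\theta)\|\le2\|w\|\le1/2$. So $F'(z)$ is injective and $\|F'(z)^\dagger\|\le2$. An iteration of step 2 leaves an error of at most $2(\|w\|^2+\nu)\le\|w\|/2+2\nu\le1/4$. Iterating proves the second claim. ∎

**Lemma 4 (Wells, 1973; the case of zero values).** *Let $\Lambda>0$. Suppose finitely many points $\theta_j\in\mathbb R^d$ and vectors $g_j\in\mathbb R^d$ satisfy, for all $j,k$,*

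$$\tfrac12|\langle g_j+g_k,\theta_j-\theta_k\rangle|\le\tfrac\Lambda4\|\theta_j-\theta_k\|^2-\tfrac1{4\Lambda}\|g_j-g_k\|^2.\tag{6}$$

*Then some $f:\mathbb R^d\to\mathbb R$ with $\Lambda$-Lipschitz gradient has $f(\theta_j)=0$ and $\nabla f(\theta_j)=g_j$ for all $j$.*

## C Proofs of the Theorems

### C.1 Proof of Theorem 2

In normalized units, the points of $S$ are regular, are more than $1/2$ apart, and satisfy $\|F(\theta)-y\|\le\nu$ for $y=F(\theta_0)$. The set $S$ is finite, and we may assume it is nonempty.

Let $z$ maximize $\Phi(x)=\sum_{\theta\in S}(1-\|\theta-x\|^2)_+$, and put $M=\Phi(z)$. Let $\theta_1,\dots,\theta_N$ be the points of $S$ at distance less than one from $z$. We have $\Phi(x)\ge\sum_j(1-\|\theta_j-x\|^2)$, with equality at $z$. So $z$ also maximizes the right side, and it is the centroid of the $\theta_j$. Writing $w_j=\theta_j-z$, we obtain

$$z\in\Theta,\qquad\mathbb E_jw_j=0,\qquad X:=M/N=\mathbb E_j(1-\|w_j\|^2)\in(0,1].$$

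We may assume

$$1/N+\nu\le X/100,\tag{7}$$

since otherwise $M\le100(1+\nu N)$ and (2) holds.

Apply the notation of Appendix B to each pair $(z,\theta_j)$. This gives $\sigma_{ij}$, $t_{ij}$, $u_{ij}$, $R_j$ and the averages $\bar t_j=\mathbb E_it_{ij}$. The functions $\phi_i$ and the matrices $A,E$ do not depend on $j$. Put

$$T=\mathbb E_j\bar t_j\ge X,\qquad\Gamma_{jk}=\langle w_j,w_k\rangle,\qquad W=\mathbb E_jw_jw_j^{\mathrm T},\qquad Q=\|W\|_F^2=\mathbb E_{j,k}\Gamma_{jk}^2.$$

Call $j$ *far* if $\|w_j\|\ge1/4$. By separation, at most one index is not far.

**Step 1: projections are small.** For a unit vector $e$, the inequality $\Phi(z+\sqrt Xe)\le M$ implies $\mathbb E_j(2\sqrt X\langle e,w_j\rangle-X)_+\le X$. Hence $\mathbb E_j\langle e,w_j\rangle_+\le\sqrt X$. Applying this to $\pm e$ gives

$$\mathbb E_j|\langle h,w_j\rangle|\le2\sqrt X\,\|h\|\qquad\text{for all }h\in\mathbb R^d.\tag{8}$$

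For standard Gaussian $\xi$, we have $\|Ew\|=\sqrt{\pi/2}\;\mathbb E_\xi|\langle E\xi,w\rangle|$. So (8) yields $\mathbb E_j\|Ew_j\|\le3\sqrt X\|E\|_F$. Averaging Lemma 2 over the far indices gives $\frac12\|E\|_F^2\le12\sqrt X\|E\|_F+CT$. Since $X\le T$,

$$\|E\|_F^2\le CT.\tag{9}$$

**Step 2: the second moment is large.** By (3), the centering of the $w_j$, and (4),

$$\mathbb E_j\|w_j\|^2-2\operatorname{tr}(EW)\le\mathbb E_j\|Aw_j\|^2\le\mathbb E_j\|y-F(z)-Aw_j\|^2\le\mathbb E_j\|w_j\|^2(1-\bar t_j)+3\nu.$$

Also $\mathbb E_j\|w_j\|^2\bar t_j\ge(T-1/N)/16$. With (7) and (9), this gives

$$T\le32\|E\|_F\sqrt Q+48\nu+1/N\le C\sqrt{TQ}+T/2.$$

Consequently

$$X\le T\le CQ.\tag{10}$$

**Step 3: the first moment is small.** We claim that

$$\mathbb E_{j,k}|\Gamma_{jk}|\le CT.\tag{11}$$

If $\|E\|_F>1/2$, this follows from (9) and $|\Gamma_{jk}|\le1$. We may therefore assume that every singular value of $A$ is at least $1/2$.

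Fix distinct far indices $j,k$. Let $\pi_{jk}$ be the fraction of indices $i$ with $\sigma_{ij}\ne\sigma_{ik}$. We have

$$\|R_j-R_k\|\ge\|A(w_j-w_k)\|-2\nu\ge\tfrac14-\tfrac1{50}\ge\tfrac15.$$

When the signs agree, $(\phi_i(\theta_j)-\phi_i(\theta_k))^2=(t_{ij}-t_{ik})^2\le t_{ij}+t_{ik}$. When they differ, this square is at most $4$. Hence

$$\tfrac1{25}\le4\pi_{jk}+\bar t_j+\bar t_k.\tag{12}$$

Suppose the signs differ at $i$. Then $u_{ij}(x)+u_{ik}(x)=2\|x-z\|^2$. Evaluate this at $x=(\theta_j+\theta_k)/2\in\Theta$. Put $h_{ij}=\nabla u_{ij}(z+w_j/2)$. Lemma 1 and the Hessian bound give

$$u_{ij}(x)\le t_{ij}+\tfrac12\langle h_{ij},w_k\rangle+\tfrac12\|w_k\|^2,$$

and likewise with $j,k$ exchanged. Since $2\|x-z\|^2=\frac12\|w_j\|^2+\frac12\|w_k\|^2+\Gamma_{jk}$, we obtain

$$\Gamma_{jk}\le Z_{ijk}:=t_{ij}+t_{ik}+\tfrac12|\langle h_{ij},w_k\rangle|+\tfrac12|\langle h_{ik},w_j\rangle|.$$

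As $Z_{ijk}\ge0$ for every $i$, it follows that $\pi_{jk}(\Gamma_{jk})_+\le\mathbb E_iZ_{ijk}$. Multiplying (12) by $(\Gamma_{jk})_+\le1$ yields

$$(\Gamma_{jk})_+\le25\big(4\,\mathbb E_iZ_{ijk}+\bar t_j+\bar t_k\big).\tag{13}$$

The vector $h_{ij}$ does not depend on $k$. By (8) and Lemma 1, $\mathbb E_k|\langle h_{ij},w_k\rangle|\le768\sqrt{Xt_{ij}}$ for far $j$. The average of this bound over $i,j$ is at most $768\sqrt{XT}\le768T$. The pairs $(j,k)$ not covered by (13) have total weight at most $3/N\le T$. Thus $\mathbb E_{j,k}(\Gamma_{jk})_+\le CT$. Since $\mathbb E_{j,k}\Gamma_{jk}=0$, claim (11) follows.

**Step 4: reduction to a smaller ball.** By (10) and (11), $\mathbb E_{j,k}|\Gamma_{jk}|\le Q/(2\beta)$ for a universal $\beta\in(0,1/2]$. Also

$$Q\le\beta\,\mathbb E_{j,k}|\Gamma_{jk}|+\mathbb P_{j,k}(|\Gamma_{jk}|>\beta).$$

Therefore $\mathbb P_{j,k}(|\Gamma_{jk}|>\beta)\ge Q/2\ge cX$. So for some $j$ and some $e\in\{\pm w_j\}$, at least $cXN=cM$ indices $k$ satisfy $\langle e,w_k\rangle>\beta$. For each of these, the point $z_0=\Pi(z+\beta e)$ satisfies

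$$\|\theta_k-z_0\|^2\le\|w_k-\beta e\|^2\le1-\beta^2.$$

If $\nu>\beta^2/32$, then $M\le N\le C\nu N$ and we are done. Otherwise, run step 1 of Algorithm 3 from $(z_0,\beta^2)$. By Lemma 3, for each such $k$ it ends within $1/4$ of $\theta_k$ with probability at least a universal constant. These events are disjoint, because the points are more than $1/2$ apart. Hence $M\le C$, which proves (2).

**Step 5: the size of $S$.** First, $M\ge\Phi(0)\ge|S|(1-\rho)$.

Next, let $x$ be uniform on $\{\pm1/(4d)\}^d$, so that $\|x\|^2=1/(16d)$. Fix $\theta\in S$, and put $a=1-\|\theta\|^2\ge0$ and $Y=2\langle x,\theta\rangle$. Symmetry gives $\mathbb E(a+Y)_+\ge(a+\mathbb E|Y|)/2$. Khintchine's inequality gives $\mathbb E|Y|\ge\|\theta\|/(4d)$. Therefore

$$\mathbb E(1-\|\theta-x\|^2)_+\ge\frac1{8d}-\frac1{16d}=\frac1{16d}.$$

Together these bounds give $|S|\le16KM\le CK(1+\nu|S|)$. When $\nu\le c/K$, the last term can be absorbed on the left. ∎

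### C.2 Proof of Theorem 1

Distinct aliases are at least $s$ apart. This proves part 1, and a volume comparison gives the upper bound in part 3. Theorem 2 with $\nu=0$ gives the upper bound in part 2.

Appendix A.1 supplies two aliases whenever $\rho\ge1/2$. For $\rho\le1$ it also supplies $k=\min\{d,\lfloor(1-\rho^2)^{-1}\rfloor\}\ge K/4$ aliases, with $k=d$ at $\rho=1$. It remains to give the exponential construction.

Let $\rho>1$, and set

$$\kappa=\frac2{\sqrt5}\cdot\frac{\rho-1}{\rho+1},\qquad\ell=\frac{1+\kappa}{1-\kappa}\in(1,\rho),\qquad\Lambda=\frac{2\ell}\rho<2.$$

By Hoeffding's inequality and a union bound, there are $N=\lfloor e^{\kappa^2d/4}\rfloor$ unit vectors $v_j\in\{\pm d^{-1/2}\}^d$ with $|\langle v_j,v_k\rangle|\le\kappa$ for $j\ne k$. For $i=1,\dots,d$, put

$$\theta_j=\rho v_j,\qquad g_{ij}=\sqrt d\,(I-2v_jv_j^{\mathrm T})e_i=\sqrt d\,e_i-2\operatorname{sign}(v_{j,i})\,v_j.$$

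A reflection is orthogonal, so $\|g_{ij}\|=\sqrt d$ and $\mathbb E_ig_{ij}g_{ij}^{\mathrm T}=I$.

Fix $i$ and $j\ne k$, and let $q=\langle v_j,v_k\rangle$. We check (6).

- If $v_{j,i}=v_{k,i}$, the left side is $0$ and the right side is $\rho(1-q)(\ell-1/\ell)\ge0$.
- If $v_{j,i}=-v_{k,i}$, the left side is $2\rho|q|$ and the right side is
$$\rho\Big[\ell(1-q)-\frac{1+q}\ell\Big]\ge\rho\Big[\ell(1-\kappa)-\frac{1+\kappa}\ell\Big]=2\rho\kappa.$$

Lemma 4 now gives, for each $i$, a function with $\Lambda$-Lipschitz gradient that has value $0$ and gradient $g_{ij}$ at every $\theta_j$.

To make this function smooth, convolve it with $\mathcal N(0,h^2I/d)$ for some $h\in(0,1]$, and call the result $\tilde f_i$. The Hessian of $\tilde f_i$ has norm at most $\Lambda$. The convolution changes values and gradients by at most $2h$.

Fix a bump $\chi(x)=\psi(\|x\|^2)$, where $\psi$ is smooth, takes values in $[0,1]$, equals $1$ near $0$, and vanishes on $[1/4,\infty)$. The derivative bounds of $\chi$ do not depend on $d$. Define

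$$f_i(\theta)=\tilde f_i(\theta)+\sum_j\chi(\theta-\theta_j)\Big[\big\langle g_{ij}-\nabla\tilde f_i(\theta_j),\theta-\theta_j\big\rangle-\tilde f_i(\theta_j)\Big].$$

The corrections have disjoint supports, since $\|\theta_j-\theta_k\|^2\ge2\rho^2(1-\kappa)>4\rho^2/(\rho+1)>1$. They restore the prescribed values and gradients, and they add at most $Ch$ to the Hessian norm. For small $h$ depending only on $\rho$, we have $\|\nabla^2f_i\|\le2$. All $N$ points are then regular zeros of $F$. ∎

### C.3 Proof of Theorem 3

We return to the original units. We first show, by a standard localization argument, that $D(\hat\theta,\theta^*)\le\gamma_n$ with probability at least $1-\delta$.

Define $Z(\theta)=\mathbb E_i(p_i-\mu(\eta^i_{\theta^*}))(\eta^i_\theta-\eta^i_{\theta^*})$. The logistic loss has second derivative at least $\zeta$ on $[-2b_0,2b_0]$. Since $L(\hat\theta)\le L(\theta^*)$,

$$\tfrac\zeta2D(\hat\theta,\theta^*)^2\le Z(\hat\theta).\tag{14}$$

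Cover $\Theta_\alpha$ by at most $17^d$ balls of radius $s/8$ with centers $z\in\Theta_\alpha$. On the part of such a ball inside $\Theta$, the Jacobian of $n^{-1/2}(\eta^i_\theta)_i$ differs from its value at $z$ by at most $\sqrt\alpha/4$. For $\theta,\theta'$ in that part,

$$\tfrac34\|\theta-\theta'\|_{\Sigma(z)}\le D(\theta,\theta')\le\tfrac54\|\theta-\theta'\|_{\Sigma(z)}.$$

Hence $\Omega_t=\{\theta\in\Theta_\alpha:D(\theta,\theta^*)\le t\}$ has $D$-covering numbers $\mathcal N(u)\le(Ct/u)^d$ for $u\le t$.

By Hoeffding's lemma, $Z$ has sub-Gaussian increments with respect to $D/\sqrt n$. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) then states that, with probability at least $1-2e^{-x^2}$,

$$\sup_{\Omega_t}Z\le\frac C{\sqrt n}\Big(\int_0^t\sqrt{\log\mathcal N(u)}\,du+tx\Big)\le Ct\sqrt{\frac{d+x^2}n}.$$

Apply this with $t_k=2^k\gamma_n$ and $x_k^2=\log(2/\delta)+k$ for all $k\ge1$. The total failure probability is less than $\delta$. If $D(\hat\theta,\theta^*)\in(t_k/2,t_k]$, then (14) gives $2^kC_0\le C\sqrt{1+k}$. This is false for every $k$ when $C_0$ is large. So $D(\hat\theta,\theta^*)\le\gamma_n$.

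Part 1 follows from (1) and $\|\hat\theta-\theta^*\|\le2\rho s$. For part 2, maximality of $\mathcal L$ gives a $\theta\in\mathcal L$ within $s/2$ of $\theta^*$. Since $D(\theta,\theta^*)\le2\gamma_n$, inequality (1) gives the bound $4\gamma_n$. The length bound is Theorem 2 with $\theta_0=\hat\theta$ and $\nu=b_2\gamma_n/\alpha$. ∎

### C.4 Proof of Theorem 4

To estimate $\eta_{\theta^*}$ on a pair, average repeated labels, clip the average to $[\mu(-2b_0),\mu(2b_0)]$, and apply $\mu^{-1}$. By Hoeffding's inequality, accuracy $a$ with failure probability $\delta'$ is attained with

$$\big\lceil\log(2/\delta')/(2\zeta^2a^2)\big\rceil\tag{15}$$

labels.

Suppose the input of Algorithm 2 contains a $\theta^\circ$ with $\|\theta^\circ-\theta^*\|\le\varepsilon/(16b_1)$. Then $|\eta_{\theta^\circ}-\eta_{\theta^*}|\le\varepsilon/8$ on all pairs. Each round discards at least one candidate, so there are fewer than $|\mathcal L|$ rounds. With probability at least $1-\delta$, all estimates are accurate and $\theta^\circ$ survives. The selected survivor $\theta$ then satisfies $|\eta_\theta-\eta_{\theta^*}|\le5\varepsilon/8$ on all pairs. For independent $\tau\sim\pi^*$ and $\tau'\sim\hat\pi$, optimality of $\hat\pi$ for $r_\theta$ gives

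$$G(\pi^*,\hat\pi)=\mathbb E\,\eta_{\theta^*}(\tau,\tau')\le\mathbb E\,\eta_\theta(\tau,\tau')+\varepsilon\le\varepsilon.$$

For part 1, Theorem 3 supplies such a $\theta^\circ$ in a list of length at most $CK$. The label count follows from (15).

For part 2, put $\nu=\min\{1/(64K),\ \varepsilon/(80b_1s)\}$ and $X_0=3/(4K)$. Query each offline pair repeatedly, to estimate every $\eta^i_{\theta^*}$ within $\nu\alpha/b_2$ with total failure probability $\delta$. In normalized units this gives a vector $y$ with $\|F(\theta^*)-y\|\le\nu\le X_0/32$.

If $K<d$, start Algorithm 3 at $z_0=0$. Then $\|\theta^*-z_0\|^2\le\rho\le1-X_0$.

If $K=d$, choose $z_0$ uniformly among the $2d$ points $\Pi(\pm e_k/(2\sqrt d))$. Some coordinate of $\theta^*$ has absolute value at least $\|\theta^*\|/\sqrt d$, so one of these starts satisfies

$$\|\theta^*-z_0\|^2\le\|\theta^*\|^2-\frac{\|\theta^*\|}d+\frac1{4d}\le1-\frac3{4d}.$$

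In both cases, Lemma 3 shows that a run ends within $5\nu$ of $\theta^*$ with probability at least $cK^{-C}$. In the original units this distance is $5\nu s\le\varepsilon/(16b_1)$. The outputs of $\lceil CK^C\log(1/\delta)\rceil$ independent runs therefore contain a suitable $\theta^\circ$ with probability at least $1-\delta$. Pass them to Algorithm 2. Each run has $O(\log(1/\nu))$ iterations and $K\le d$, so the total cost is polynomial as claimed. ∎

### C.5 Proof of Theorem 5

Take the functions $f_i$ and $N=N_0$ aliases $\theta_1,\dots,\theta_N$ from Appendix A.1 or C.2. At an alias, $f_i=0$ and $\|\nabla f_i\|=\sqrt d$. The Hessian bound then shows that $|f_i|$ and $\|\nabla f_i\|$ are at most $1/\lambda$ on $\Theta$.

Use one state and actions $\tau_i^\pm$ and $\tau'_j$, with

$$r_\theta(\tau_i^\pm)=\pm\tfrac\lambda2f_i(\theta),\qquad r_\theta(\tau'_j)=3\varepsilon\,\chi(\theta-\theta_j).$$

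The offline pairs are $(\tau_i^+,\tau_i^-)$. For $\varepsilon\le c\lambda$ the stated bounds hold, and each $\theta_j$ belongs to $\Theta_\alpha$ with $\alpha=\lambda^2$.

Under $\theta_j$, action $\tau'_j$ has reward $3\varepsilon$ and all other actions have reward zero. Success therefore requires the event $A_j$ that the output policy plays $\tau'_j$ with probability at least $2/3$. These events are disjoint.

Let $\mathbb P_j$ be the law of the interaction under $\theta_j$, and let $\mathbb P_0$ be its law when every label is a fair coin. Let $n_j$ be the expected number of queries involving $\tau'_j$ under $\mathbb P_0$. Then $\sum_jn_j\le2n_{\rm on}$. Only these queries distinguish $\mathbb P_j$ from $\mathbb P_0$, and each contributes relative entropy at most $\log\cosh(3\varepsilon/2)\le9\varepsilon^2/8$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le9\varepsilon^2n_j/8$. By the inequalities of Pinsker and Jensen,

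$$\frac34\le\frac1N\sum_j\mathbb P_j(A_j)\le\frac1N+\sqrt{\frac{9\varepsilon^2n_{\rm on}}{8N}}.$$

Since $N\ge2$, we conclude that $n_{\rm on}\ge N/(18\varepsilon^2)$. ∎
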